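\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The cost of the weak Pareto principle]{The cost of the weak Pareto principle for strategy-proof aggregation in the median semilattice of total preorders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Savaglio and Vannucci obtain anonymous, idempotent and strategy-proof social welfare functions by regarding total preorders as a median semilattice. Their rules may leave society indifferent between two alternatives that all agents rank strictly in the same way. We determine what it costs to exclude this, even when agents compare outcomes only by the shortest-path metric of the semilattice. With $m\geq 6$ alternatives, every idempotent, weakly Paretian social welfare function that is strategy-proof for this metric has a dictator up to one tie: her strict preferences are never reversed, and at most one of her upper contour sets is lost. An example shows that the tie can occur. The obstruction has linear size. Under any anonymous, idempotent and weakly Paretian rule, some coalition of agents with a common preference can gain at least $(m-19)/15$ by lying, in a space of diameter $2(m-1)$, and a single one of the $n$ agents can gain at least $(m-19)/(15n)$. If idempotence and the weak Pareto principle are given up, an anonymous rule can be strategy-proof for the metric, respect unanimous linear orders and never return a tie.

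\textit{JEL Classification:} D71
\end{abstract}

\maketitle

\section{Introduction}

A social welfare function turns a profile of total preorders on a finite set of alternatives into a single total preorder. To ask whether it can be manipulated, one must say how agents compare the possible social preorders. Savaglio and Vannucci (2022) derive such `preferences on preferences' from the outcome space itself. Total preorders form a \emph{median join-semilattice}, and agents are taken to have single-peaked preferences with respect to its betweenness relation. The rules that are strategy-proof on all rich domains of such preferences turn out to be those that vote separately on each two-class preorder. For an odd number of agents they include the \emph{co-majority rule}, which is anonymous and idempotent. That rule is offered as a way around Arrow's theorem in which only Independence of Irrelevant Alternatives is relaxed.

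The Pareto condition established for these rules is, however, the \emph{basic} one: unanimous weak preference yields weak social preference. Arrow's \emph{weak} Pareto principle asks that unanimous strict preference yield strict social preference. The co-majority rule can violate it, and Vannucci (2022) calls the violations \emph{stalemates}. Three ways of improving on this suggest themselves.

\begin{itemize}
\item One may look for a better rule in the same class.
\item One may admit fewer preferences on preferences, so that more rules become strategy-proof. The natural candidate keeps one preference for each peak, namely the one given by the distance from that peak in the covering graph of the semilattice.
\item One may tolerate manipulations that gain little in that distance.
\end{itemize}

The first way is closed by a short argument once there are four alternatives (Proposition 1). The other two are the subject of this paper. They lie outside the reach of the existing characterization, since a rule that is strategy-proof for the metric need not vote separately on anything. For $m$ alternatives and $n\geq 3$ agents we obtain the following results.

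\begin{description}
\item[$(i)$] (Theorem 1.) If $m\geq 6$, an idempotent and weakly Paretian rule that is strategy-proof for the metric has a dictator up to one tie. The social preorder is obtained from hers by merging at most one pair of consecutive indifference classes and breaking some ties, never against her strict preferences. The exception cannot be removed (Example 1).

\item[$(ii)$] (Theorem 2 and Corollary 1.) Suppose that a rule is idempotent and weakly Paretian, and that no coalition with a common preference can gain more than $\eps$. Then some agent prevails on every two alternatives that she places at least $40\eps+48$ classes apart, whatever $m$ and $n$ are. If the rule is anonymous, then $\eps\geq (m-19)/15$. Both bounds have the right order of magnitude.

\item[$(iii)$] (Example 4.) Ties as such are avoidable. An anonymous rule built from the lattice of permutations is strategy-proof for the metric, always returns a linear order, and keeps every upper contour set common to all agents. It is neither idempotent nor weakly Paretian.
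\end{description}

The basic and weak Pareto principles together imply idempotence. Hence, for $m\geq 6$, adding the weak Pareto principle to the properties secured by Savaglio and Vannucci brings the dictator back, short of one tie, even on the metric domain.

Section 2 sets up the model, and Section 3 states the main results. Section 4 treats rich domains and gives the examples. Section 5 concludes. Appendices A and B contain the proofs of the two theorems, and Appendix C discusses related literature.

\section{Notation, definitions and preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents, with $n\geq 3$, and let $A$ be a set of $m\geq 3$ alternatives. A \emph{cut} is a nonempty proper subset of $A$. Two cuts \emph{cross} if neither contains the other. We identify a total preorder with the chain of its upper contour sets other than $A$, and we denote by $X$ the set of all chains of cuts. Thus $x\in X$ ranks $a$ strictly above $b$ if and only if some cut of $x$ contains $a$ and omits $b$. The empty chain $\varnothing$ is universal indifference, and the linear orders are the chains with $m-1$ cuts.

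The indifference classes of $x$ are simply called its \emph{classes}. A \emph{run} of $x$ is a set of consecutive cuts of $x$. We write $x+S$ and $x-S$ for adding and deleting a cut, and likewise $S+a$ and $S-a$ for adding and deleting an alternative. If $S\notin x$ and $x+S$ is a chain, then $S$ \emph{splits} exactly one class of $x$.

In this notation the join in the semilattice of total preorders is the intersection of chains, the meet-irreducibles are the chains with one cut, and two chains are adjacent in the covering graph when they differ by one cut. The shortest-path metric and the median intervals are therefore
\[
d(x,y)=|x\,\triangle\, y|,\qquad I(x,y)=\{v\in X: x\cap y\subseteq v\subseteq x\cup y\}.
\]
We have $v\in I(x,y)$ if and only if $d(x,v)+d(v,y)=d(x,y)$. Moreover, $d(x,y)$ has the parity of $|x|+|y|$, and the diameter of $X$ is $2(m-1)$.\footnote{This is the metric used by Savaglio and Vannucci to define their generalized Condorcet-Kemeny rules. It is not the Kemeny distance between binary relations: a single cut can change $\lfloor m^2/4\rfloor$ pairwise comparisons.}

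A \emph{rule}, or social welfare function, is a map $f:X^N\to X$.

\begin{definition}
A rule $f$ is \textbf{idempotent} if $f(x,\dots,x)=x$ for all $x\in X$, and \textbf{anonymous} if it is invariant under permutations of the agents. It is \textbf{weakly Paretian} if the outcome ranks $a$ strictly above $b$ whenever all agents do. It satisfies the \textbf{basic Pareto principle} if the outcome ranks $a$ weakly above $b$ whenever all agents do.
\end{definition}

For a coalition $M\subseteq N$, let $x^M$ denote the partial profile at which every member of $M$ reports $x$.

\begin{definition}
The \textbf{gain} of $f$ is the nonnegative integer
\[
\gamma(f)=\max\ \bigl[d\bigl(x,f(x^M,z_{N\setminus M})\bigr)-d\bigl(x,f(z_N)\bigr)\bigr],
\]
where the maximum is over nonempty $M\subseteq N$, $x\in X$ and $z_N\in X^N$. The \textbf{individual gain} $\gamma_1(f)$ is the same maximum over $|M|=1$. The rule is \textbf{metrically strategy-proof} if $\gamma_1(f)=0$.
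\end{definition}

Ranking outcomes by their distance from a peak gives a locally unimodal (single-peaked) preference in the sense of Savaglio and Vannucci. So strategy-proofness on their full domain implies metric strategy-proofness. Changing the reports of the members of $M$ one at a time shows that
\begin{equation}\label{eq:gain}
\gamma_1(f)\leq\gamma(f)\leq n\,\gamma_1(f).
\end{equation}
In particular, $\gamma(f)=0$ for every metrically strategy-proof rule.

The weak Pareto principle will be used in the following form.

\begin{claim}\label{c:wp}
Let $f$ be weakly Paretian, and let $D,E\subseteq A$ be nonempty. If every agent ranks all of $D$ strictly above all of $E$, then the outcome has a cut that contains $D$ and is disjoint from $E$. In particular, a cut common to all reports is a cut of the outcome.
\end{claim}

\begin{proof}
Take the social upper contour set of a socially lowest element of $D$.
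\end{proof}

A \emph{split} is a partition of $N$ into two nonempty coalitions $M$ and $N\setminus M$, called \emph{side 1} and \emph{side 2}. Given a split, put $g(x,y)=f(x^M,y^{N\setminus M})$ and define the \emph{option sets}
\[
O_1(y)=\{f(z_M,y^{N\setminus M}):z_M\in X^M\},\qquad
O_2(x)=\{f(x^M,z_{N\setminus M}):z_{N\setminus M}\in X^{N\setminus M}\}.
\]
Then $g(x,y)\in O_1(y)\cap O_2(x)$. If $\gamma(f)\leq\eps$, then
\begin{equation}\label{eq:opt}
\begin{aligned}
d(x,g(x,y))&\leq d(x,u)+\eps&&\text{for all }u\in O_1(y),\\
d(y,g(x,y))&\leq d(y,u)+\eps&&\text{for all }u\in O_2(x).
\end{aligned}
\end{equation}
If $f$ is idempotent, then $y\in O_1(y)$ and $x\in O_2(x)$, because each side can copy the other. If $f$ is weakly Paretian, then $x\cap y\subseteq g(x,y)$.

The next construction gives two reports that agree on many strict comparisons, although the cuts on which they differ all cross.

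\begin{definition}
Let $r=\{S_1\subset\dots\subset S_k\}$ be a run of $x$, with $k\geq 2$, and put $w=x\setminus r$. Choose $a$ in the lowest class of $x$ inside $S_1$, and $b$ in the highest class of $x$ outside $S_k$. Let $y$ be obtained from $x$ by interchanging $a$ and $b$. Thus
\[
y=w\cup r',\qquad r'=\{S_j-a+b:1\leq j\leq k\}.
\]
We call $(x,y)$ a \textbf{duel} of length $k$ with base $w$.
\end{definition}

The definition is symmetric in $x$ and $y$. Every cut of $r$ crosses every cut of $r'$, so any chain is disjoint from $r$ or from $r'$.

\begin{claim}\label{c:duel}
Let $f$ be weakly Paretian, and consider a duel and a profile at which every report contains $r$ or $r'$. For $1<j<k$, the outcome has a cut $Z_j\notin w$ with $Z_j\setminus\{a,b\}=S_j-a$. If the classes of $a$ and $b$ in $x$ are not singletons, the same holds for $j=1$ and $j=k$.
\end{claim}

\begin{proof}
Apply Claim \ref{c:wp} to $D=S_j-a$ and $E=A\setminus(S_j+b)$, which are nonempty for these $j$. For a cut $U\in w$, the set $U\setminus\{a,b\}$ is contained in $S_1-a$ or contains $S_k-a$. These inclusions are strict when the two classes are not singletons.
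\end{proof}

We refer to the $Z_j$ as \emph{forced cuts}. They are pairwise distinct.

The last preliminary passes from splits to single agents. Call a coalition \emph{$t$-strong} if the outcome has at most $t$ cuts whenever all its members report $\varnothing$.

\begin{claim}\label{c:three}
Let $f$ be weakly Paretian, let $\gamma(f)\leq\eps$ and $t\geq 0$, and suppose that $m>t+2\eps+4$. Then $N$ has no partition into three nonempty coalitions whose complements are all $t$-strong. Consequently, a family of nonempty proper $t$-strong coalitions that contains one side of every split contains a singleton.
\end{claim}

\begin{proof}
Suppose that $M_1,M_2,M_3$ is such a partition. List the alternatives as $a_1,a_2,a_3,c_1,\dots,c_{m-3}$, and let $x^j$ consist of the cuts $\{a_j,c_1,\dots,c_l\}$ with $1\leq l\leq m-4$. Cuts from different chains $x^j$ cross.

Consider the profiles at which each $M_j$ reports either $x^j$ or $\varnothing$. If at least two coalitions report their $x^j$, the outcome $z$ is disjoint from one of the reported $x^j$. Let $z'$ be the outcome when that coalition switches to $\varnothing$. Then
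\[
|x^j|+|z|=d(x^j,z)\leq d(x^j,z')+\eps\leq|x^j|+|z'|+\eps .
\]
Two applications give $|z|\leq t+2\eps$ when all three coalitions report their $x^j$. At that profile everyone ranks $c_1,\dots,c_{m-3}$ in strictly decreasing order, so $|z|\geq m-4$. This is a contradiction.

Now let $M$ be a minimal member of the family. If $M$ had a partition into nonempty sets $M_1$ and $M_2$, then $N\setminus M_1$ and $N\setminus M_2$ would belong to the family. The partition $M_1,M_2,N\setminus M$ would contradict the first part.
\end{proof}

\section{Main results}

The first theorem describes how far a weakly Paretian rule can depart from a dictatorship without becoming manipulable.

\begin{theorem}\label{t:exact}
Let $m\geq 6$, and let $f$ be idempotent, weakly Paretian and metrically strategy-proof. Then there is an agent $i$ such that, at every profile $x_N$,
\begin{enumerate}
\item[$(i)$] no cut of $f(x_N)$ crosses a cut of $x_i$;
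\item[$(ii)$] at most one cut of $x_i$ is missing from $f(x_N)$;
\item[$(iii)$] of any two consecutive cuts of $f(x_N)$, at least one belongs to $x_i$.
\end{enumerate}
\end{theorem}

Part $(i)$ says that society never strictly reverses a strict preference of agent $i$. When she reports a linear order, the outcome is that order with at most one pair of adjacent alternatives tied. The proof is in Appendix A.

The second theorem shows that allowing small gains does not change the picture. Its constants depend on neither $m$ nor $n$.

\begin{theorem}\label{t:approx}
Let $f$ be idempotent and weakly Paretian, let $\eps\geq\gamma(f)$ be an integer, and suppose that $m\geq 15\eps+20$. Then there is an agent $i$ such that, at every profile $x_N$,
\begin{enumerate}
\item[$(i)$] every run of $13\eps+16$ cuts of $f(x_N)$ contains a cut of $x_i$;
\item[$(ii)$] every run of $40\eps+48$ cuts of $x_i$ contains a cut of $f(x_N)$.
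\end{enumerate}
\end{theorem}

By $(ii)$, society ranks $a$ strictly above $b$ whenever agent $i$ places $a$ at least $40\eps+48$ classes above $b$. For $m<15\eps+20$ this last statement is vacuously true. The proof is in Appendix B.

\begin{corollary}\label{cor:anon}
Every anonymous, idempotent and weakly Paretian rule $f$ satisfies
\[
\gamma(f)\geq\frac{m-19}{15}\qquad\text{and}\qquad\gamma_1(f)\geq\frac{m-19}{15n}.
\]
\end{corollary}

\begin{proof}
Put $\eps=\gamma(f)$ and suppose that $m\geq 15\eps+20$. By Theorem \ref{t:approx}$(i)$, some singleton is $t$-strong for $t=13\eps+15$. By anonymity, so is every nonempty coalition. As $m>t+2\eps+4$, this contradicts Claim \ref{c:three}. Hence $m\leq 15\eps+19$. The second bound follows from \eqref{eq:gain}.
\end{proof}

Anonymous, idempotent and weakly Paretian rules exist: one may select, among the reports, the one that comes first in a fixed list of $X$. No gain exceeds the diameter $2(m-1)$. Hence the least value of $\gamma$ over such rules has order $m$, uniformly in $n$. For each fixed $n$, the same is true of $\gamma_1$. The co-majority rule, by contrast, has gain zero.

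\section{Applications to strategy-proof preference aggregation}

We first return to rich domains. There the answer is simpler and requires no idempotence assumption. Theorem 1 of Savaglio and Vannucci (2022) implies that a rule which is strategy-proof on every rich domain of locally unimodal preferences has the following form. For each cut $S$ there is a family $F_S$ of coalitions, closed under supersets, such that
\[
S\in f(x_N)\iff\{i:S\in x_i\}\in F_S .
\]

\begin{proposition}
If $m\geq 4$, every weakly Paretian rule of this form is a projection: $f(x_N)=x_i$ for some fixed agent $i$.
\end{proposition}

\begin{proof}
Unanimous profiles of linear orders show that $\varnothing\notin F_S$, so only reported cuts are chosen. Put $F_S^*=\{M:N\setminus M\notin F_S\}$. If $S$ crosses $T$, the two cuts cannot be chosen together, so $F_T\subseteq F_S^*$. If $S$ and $S'$ are distinct and nested, and each agent reports $\{S\}$ or $\{S'\}$, then one of the two must be chosen by Claim \ref{c:wp}. So $F_S^*\subseteq F_{S'}$.

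For any two distinct cuts $T$ and $S'$, some cut $S\neq S'$ crosses $T$ and is nested with $S'$. Indeed, if $|S'|\geq 2$ and there is $a\in S'\setminus T$, take $S=\{a\}$. Otherwise take $S=A-b$ with $b\in T\setminus S'$. Hence all the $F_S$ are equal to one family $F$, and $F=F^*$.

If a minimal member of $F$ had two or more agents, then $N$ would have a partition into three coalitions outside $F$. Let them report the single cuts $\{a\}$, $\{a,c\}$ and $\{a,e\}$. The outcome is $\varnothing$, although everyone ranks $a$ strictly above a fourth alternative $b$. So $F$ contains a singleton $\{i\}$, and $F=F^*$ gives $F=\{M:i\in M\}$.
\end{proof}

The following examples show what can, and what cannot, be changed in the main results.

\begin{example}[\textbf{The tie can occur}]
Fix a linear order $\ell$. Let $f(x_N)=x_1$, unless $x_1=\ell\neq x_2$. In that case there are adjacent alternatives, $a$ just above $b$ in $\ell$, such that $x_2$ does not rank $a$ strictly above $b$. Take the first such pair, and let $f(x_N)=\ell-S$, where $S$ is the cut of $\ell$ between $a$ and $b$.

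This rule is idempotent and satisfies both Pareto principles. Agent 1 misses her peak only when it is $\ell$ and $x_2\neq\ell$. She is then at distance 1 from it, and no report gives her $\ell$. Agent 2 matters only when $x_1=\ell$, and then all his options are within distance 1 of $\ell$. He obtains $\ell$ if that is his peak. Otherwise $S\notin x_2$, so he obtains an outcome at distance $d(x_2,\ell)-1$. Thus $f$ is metrically strategy-proof. Yet it has no dictator in Arrow's sense, so `at most one' cannot be replaced by `none' in Theorem \ref{t:exact}$(ii)$.

Cuts outside $x_i$ can also occur. Fix a cut $S$, and let $f(x_N)=x_1$, except that $f(x_N)=\{S\}$ when $x_1=\varnothing$ and $S\in x_2$. The same reasoning shows that this rule satisfies the hypotheses of Theorem \ref{t:exact}.
\end{example}

\begin{example}[\textbf{The dependence on $\eps$ is linear}]
Fix a linear order $\ell$ and $1\leq k\leq m-1$. Let $\ell'$ be obtained by moving the top alternative of $\ell$ down $k$ places. Let $f(x_N)=x_1$, except that $f(x_N)=\ell'$ when $x_1=\ell$ and $x_2=\ell'$. The rule always selects one of the reports, so it is idempotent and weakly Paretian.

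A coalition that contains agent 1 obtains an outcome within distance $2k$ of its peak. Any other coalition can only move the outcome between $\ell$ and $\ell'$. Hence $\gamma(f)\leq 2k$. Nevertheless, every agent loses a run of $k$ cuts at some profile, and at that profile the outcome has a run of $k$ cuts that she did not report. So both lengths in Theorem \ref{t:approx} are optimal up to constant factors.
\end{example}

\begin{example}[\textbf{Three alternatives}]
Let $m=3$ and let $n$ be odd. The co-majority rule chooses the cuts reported by a majority. Only two cuts contain $a$ and omit $b$. If everyone ranks $a$ strictly above $b$, one of these two has a majority. The rule is therefore weakly Paretian, as well as anonymous, idempotent and strategy-proof. Both Proposition 1 and Theorem \ref{t:exact} fail for $m=3$.
\end{example}

\begin{example}[\textbf{An anonymous rule without ties}]
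Fix a reference linear order $\ell_0$. For linear orders $\ell,\ell'$, write $\ell\sqsubseteq\ell'$ if every pair that $\ell$ ranks contrary to $\ell_0$ is also ranked contrary to $\ell_0$ by $\ell'$. This partial order is a lattice (Guilbaud and Rosenstiehl (1963)), and we denote its join by $\sqcup$. Let $\bar x$ be the linear order obtained by breaking the ties of $x$ according to $\ell_0$, and put
\[
f(x_N)=\bar x_1\sqcup\dots\sqcup\bar x_n .
\]
The linear orders having a given cut $S$ form an interval $[\alpha_S,\beta_S]$ of the lattice. Here $\alpha_S$ follows $\ell_0$ within $S$ and within $A\setminus S$, while $\beta_S$ reverses $\ell_0$ within both. In particular, $f$ keeps every cut common to all reports.

Suppose that $S\in x_i$ and that some report of agent $i$ yields an outcome containing $S$. Then $\bar x_j\sqsubseteq\beta_S$ for all $j\neq i$. Since $\alpha_S\sqsubseteq\bar x_i\sqsubseteq\beta_S$, the truthful outcome also lies in $[\alpha_S,\beta_S]$. So truth-telling secures every cut of $x_i$ that any report could secure. All outcomes have $m-1$ cuts, and therefore $f$ is metrically strategy-proof.

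The rule is anonymous and never returns a tie. It is idempotent on linear orders only. It is not weakly Paretian: for $\ell_0=abc$, the reports $bac$ and $acb$ have join $cba$, and further alternatives can be appended at the bottom.
\end{example}

\section{Concluding remarks}

For idempotent rules on six or more alternatives, the stalemates of the median construction cannot be repaired. Passing from rich domains to the metric domain lets a weakly Paretian rule deny its dictator one cut and no more. Under anonymity, the gain from lying that must be tolerated is a fixed fraction of the diameter once $m$ is large.

Three questions are not settled here. We do not know whether Theorem \ref{t:exact} holds for $m=4$ and $m=5$. We do not know whether, for large $m$, an anonymous and weakly Paretian rule can be metrically strategy-proof when it is not required to be idempotent on preorders with ties. Such a rule would violate the basic Pareto principle. Finally, our bound on the individual gain decreases with $n$, and we do not claim that this dependence is optimal.

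\section{Appendix A}

We prove Theorem \ref{t:exact}. By \eqref{eq:gain}, the inequalities \eqref{eq:opt} hold with $\eps=0$. Replacing every cut by its complement reverses all preferences and preserves the hypotheses. We use this \emph{reversal symmetry} to omit mirror-image cases.

Fix a split. Say that $y$ \emph{blocks} $x$ if $d(x,u)\geq d(x,y)$ for all $u\in O_1(y)$. Equivalently, $d(x,g(x,y))=d(x,y)$. Three facts will be used repeatedly.

\begin{enumerate}
\item[(B1)] If $y$ blocks $x$, then $y$ blocks every $v\in I(x,y)$, and no such $v\neq y$ lies in $O_1(y)$. This follows from the triangle inequality.
\item[(B2)] Every $z\in O_2(x)$ blocks $x$, because \eqref{eq:opt} gives $g(x,z)=z$.
\item[(B3)] If $u=g(x,y)$ satisfies $x\subseteq u$ and $u\cap y\subseteq x$, then $u=x$. Indeed, $d(y,u)=d(y,x)+|u\setminus x|$, and $x\in O_2(x)$.
\end{enumerate}

The first lemma shows that blocking is decided near $y$.

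\begin{lemma}\label{l:local}
If $y$ does not block $x$, then $O_1(y)$ contains some $v\in I(x,y)$ with $1\leq d(v,y)\leq 2$.
\end{lemma}

\begin{proof}
Among the elements of $I(x,y)$ that $y$ does not block, choose $v$ nearest to $y$. Then $v\neq y$. Put $u=g(v,y)$, so that $d(v,u)\leq d(v,y)-1$. Every neighbour $v'$ of $v$ in $I(v,y)$ is blocked, and hence
\begin{equation}\label{eq:nb}
d(v',u)\geq d(v,y)-1\geq d(v,u).
\end{equation}
So $u$ agrees with $v$ on the cut in which $v$ and $v'$ differ.

Deleting any cut of $v\setminus y$ gives such a neighbour, so $v\setminus y\subseteq u$. Also $v\cap y\subseteq u$, and thus $v\subseteq u$. A cut of $(u\cap y)\setminus v$ could be added to $v$, giving a neighbour for which the agreement fails. So $u\cap y\subseteq v$, and $u=v$ by (B3). Thus $v\in O_1(y)$, and \eqref{eq:nb} gives $1\geq d(v,y)-1$.
\end{proof}

Call $y$ \emph{2-firm} if $|y|\geq 2$ and $y$ blocks $\varnothing$, which means that every member of $O_1(y)$ has at least $|y|$ cuts. Likewise, call $x$ \emph{1-firm} if $|x|\geq 2$ and every member of $O_2(x)$ has at least $|x|$ cuts.

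\begin{lemma}\label{l:firm}
Either no chain is 1-firm, or no chain is 2-firm.
\end{lemma}

\begin{proof}
Call a chain an \emph{$(a,b)$-chain} if all its cuts contain $a$ and omit $b$. Let $y$ be a 2-firm $(a,b)$-chain, and let $x$ be a $(b,a)$-chain. Every cut of $x$ crosses every cut of $y$. So the elements of $I(x,y)$ at distance 1 or 2 from $y$ are proper subchains of $y$, and these are not in $O_1(y)$. By Lemma \ref{l:local}, $d(x,g(x,y))=d(x,y)$. If $x$ is 1-firm, then by symmetry also $d(y,g(x,y))=d(x,y)$. The sum of the three distances between three chains is even, so $d(x,y)$ is even. Thus:
\begin{enumerate}
\item[$(*)$] a 2-firm $(a,b)$-chain and a 1-firm $(b,a)$-chain have sizes of equal parity.
\end{enumerate}

For $k\in\{2,3\}$, let $\mathcal C_k$ be the set of chains with $k$ cuts whose top and bottom classes are not singletons. As $m\geq 6$, it contains $(a,b)$-chains for all $a\neq b$. Let $y\in\mathcal C_k$ be an $(a,b)$-chain, and let $x\in\mathcal C_k$ be obtained by interchanging $a$ and $b$. By Claim \ref{c:duel}, $z=g(x,y)$ has at least $k$ cuts. If $z\cap x=\varnothing$, then every $u\in O_1(y)$ satisfies
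\[
k+|u|\geq d(x,u)\geq d(x,z)\geq 2k,
\]
so $y$ is 2-firm. Otherwise $z\cap y=\varnothing$, and $x$ is 1-firm for the same reason.

Suppose now that some $(a,b)$-chain $y_0$ is 2-firm. Take $k\in\{2,3\}$ of parity opposite to $|y_0|$. By $(*)$, no $(b,a)$-chain in $\mathcal C_k$ is 1-firm, so every $(a,b)$-chain in $\mathcal C_k$ is 2-firm. Repeating the argument with one of these chains gives the same for the other value of $k$.

If $a,b,a',b'$ are distinct, some member of $\mathcal C_2$ is both an $(a,b)$-chain and an $(a',b')$-chain. So the conclusion passes from $(a,b)$ to $(a',b')$. As $m\geq 6$, any two pairs are disjoint from a third. Hence all of $\mathcal C_2\cup\mathcal C_3$ is 2-firm. Every nonempty chain is an $(a,b)$-chain for some pair, so this holds as soon as any chain is 2-firm.

If some chain were also 1-firm, all of $\mathcal C_2\cup\mathcal C_3$ would be 1-firm. An $(a,b)$-chain in $\mathcal C_2$ and a $(b,a)$-chain in $\mathcal C_3$ would then contradict $(*)$.
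\end{proof}

Say that side 1 \emph{leads} if no chain is 2-firm, and define leading for side 2 symmetrically. By Lemma \ref{l:firm}, one side of every split leads. In Lemmas \ref{l:grow}--\ref{l:one} we assume that side 1 leads.

\begin{lemma}\label{l:grow}
Let $r$ be a nonempty run of $y$, let $U$ be the cut of $y$ immediately preceding $r$, and put $w=(y\setminus r)-U$. Suppose that $S$ crosses the cuts of $r$ and no other cut of $y$, and that $y$ blocks $v=w+U+S$. Then either $y$ blocks both $w+S$ and $w$, or $g(w+S,y)$ contains neither $U$ nor $S$.
\end{lemma}

\begin{proof}
Put $u=g(w+S,y)$. If $U\in u$, then
\[
d(w+S,u)=d(v,u)+1\geq d(v,y)+1=d(w+S,y).
\]
So $y$ blocks $w+S$, and it blocks $w$ by (B1). If $U\notin u$ and $S\in u$, then $u\cap y=w$, and $u=w+S$ by (B3). This is a member of $O_1(y)$ at distance 1 from $v$, which is impossible because $d(v,y)\geq 2$.
\end{proof}

\begin{lemma}\label{l:two}
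No chain $y$ blocks $y\setminus r$ for a run $r$ of two or more of its cuts. Consequently, no $z\in O_2(x)$ has two consecutive cuts outside $x$.
\end{lemma}

\begin{proof}
Suppose otherwise, and take $r$ maximal for the given $y$. Since $y$ is not 2-firm, $r\neq y$. By reversal symmetry we may assume that a cut $U$ of $y$ immediately precedes $r$. Choose $a$ in the highest class of $y$ outside the last cut of $r$, and put $S=U+a$. This cut crosses the cuts of $r$ and no other cut of $y$.

Let $v=(y\setminus r)+S$. The elements of $I(v,y)$ within distance 2 of $y$ do not contain $S$, so they lie in $I(y\setminus r,y)$. By (B1) and Lemma \ref{l:local}, $y$ blocks $v$.

Both $v-U$ and $y$ rank $U$ strictly above $A\setminus S$. By Claim \ref{c:wp}, $g(v-U,y)$ contains $U$ or $S$. Lemma \ref{l:grow} now shows that $y$ blocks $(y\setminus r)-U$, contrary to the maximality of $r$. The last assertion follows from (B2) and (B1).
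\end{proof}

\begin{lemma}\label{l:cross}
If $z\in O_2(x)$, then no cut of $z$ crosses a cut of $x$.
\end{lemma}

\begin{proof}
Call $(w,S,T)$ a \emph{conflict} if $w+S$ and $w+T$ are chains, $S$ crosses $T$, and $w+T$ blocks $w+S$. The cuts $S$ and $T$ then split the same class $C$ of $w$.

Suppose that $S\in x$ crosses some cuts of $z\in O_2(x)$. These form a run of $z$ that is disjoint from $x$. By Lemma \ref{l:two} the run is a single cut $T$. By (B2) and (B1), $(z-T,S,T)$ is a conflict. It therefore suffices to show that there are no conflicts.

\smallskip
\emph{Step 1. Let $(w,S,T)$ be a conflict, and let $x=w+S+S'$ be a chain in which $S'\neq S$ also crosses $T$. Then $g(x,w+T)$ has at most one cut outside $w$.}

Put $y=w+T$ and $u=g(x,y)$. Then $w\subseteq u$, and $u$ is within distance $d(x,y)=3$ of both $x$ and $y$. Suppose that $|u\setminus w|\geq 2$. If $T\in u$, then $S,S'\notin u$ and $d(x,u)\geq 4$. So $T\notin u$, and $d(y,u)\leq 3$ gives $|u\setminus w|=2$.

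Now $d(x,u)$ is even, hence at most 2, and $y$ does not block $x$. By Lemma \ref{l:local}, $O_1(y)$ contains $w$, $w+S$ or $w+S'$. The first two are excluded by (B1). So $d(x,u)\leq 1$, and $u=x$ by parity. But $x$ is at distance 1 from the blocked chain $w+S$, a contradiction.

\smallskip
\emph{Step 2. No conflict has $|C\cap S|\geq 2$, $|C\setminus S|\geq 2$ and $|C|\geq 5$.}

By reversal symmetry, assume that $|C\cap S|\geq 3$. Let $S'$ consist of the alternatives that $w$ ranks above $C$, together with two elements of $C\cap S$, at least one of them outside $T$. Then $S'\subsetneq S$, and $S'$ crosses $T$. Put $x=w+S'+S$, and let $(x,y)$ be a duel on the run $\{S',S\}$.

By Step 1, $O_2(x)$ has an element within distance 3 of $y$. So $z=g(x,y)$ satisfies $d(y,z)\leq 3$. The classes at the two ends of the run are not singletons, so $z$ has two forced cuts, and they split $C$. If $z$ contained neither cut of $y\setminus w$, we would have $d(y,z)\geq 4$. Hence it contains one of them, and so it contains neither $S'$ nor $S$. The cuts of $z$ that split $C$ thus form a run of at least two cuts outside $x$. This contradicts Lemma \ref{l:two}.

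\smallskip
\emph{Step 3. No conflict has $w=\varnothing$.}

By Step 2 and reversal symmetry, we may assume that $S=\{c\}$. Choose $b\in T$. Partition $A-c$ into two sets $C_1$ and $C_2$ of at least two elements each, with $b\in C_2$. The cut $S'=C_1+c$ crosses $T$. Put $x=\{S,S'\}$. By Step 1, $O_2(x)$ contains a chain with at most one cut.

Choose $a\in C_1$, and put $y=\{\{c,b\},\,S'-a+b\}$ and $z=g(x,y)$. Then $d(y,z)\leq 3$. Both $x$ and $y$ rank $c$ strictly above $C_1-a$, and $C_1-a$ strictly above $C_2-b$. So $|z|\geq 2$, and $z$ must contain a cut $T'$ of $y$. This cut crosses $S'$, so $S'\notin z$. The only cut of $x$ that $z$ can contain is therefore $S$, which would be its first cut. Lemma \ref{l:two} now forces $z=\{S,T'\}$.

By (B2), $(\{S\},S',T')$ is a conflict. Its class $A-c$ has at least five elements, and $S'$ divides it into $C_1$ and $C_2$. This contradicts Step 2.

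\smallskip
\emph{Step 4. If there is a conflict $(w,S,T)$ with $w\neq\varnothing$, there is one with smaller $|w|$.}

Put $y=w+T$. By reversal symmetry, assume that a cut $U$ immediately precedes $T$ in $y$. Then $U\subsetneq S$. Put $w_0=w-U$ and $y'=g(w_0+S,y)$.

By Lemma \ref{l:two}, $y$ does not block $w_0$, so it does not block $w_0+S$ either. Hence $d(w_0+S,y')\leq 2$, and by Lemma \ref{l:grow} the chain $y'$ contains neither $U$ nor $S$. Both reports rank $U$ strictly above $A\setminus S$, so $y'$ has a cut $V$ with $U\subsetneq V\subsetneq S$. No such cut is in $w_0$. It follows that $y'=w_0+V$. By (B2), $y'$ blocks $w_0+S$.

Let $U'$ be the cut preceding $V$ in $y'$, or the empty set if there is none. Choose $p\in S\setminus V$ and put $S'=U'+p$. Then $S'$ crosses $V$, and $x'=w_0+S'+S$ is a chain. We show that $(w_0,S',V)$ is a conflict.

If it is not, Lemma \ref{l:local} puts $w_0$ or $w_0+S'$ in $O_1(y')$. The first is excluded by (B1). So $u=g(x',y')$ is within distance 1 of $x'$, and it contains $w_0$. There are three possibilities.
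\begin{itemize}
\item $u=x'$ or $u=w_0+S$. Then $u$ is within distance 1 of $w_0+S$, which $y'$ blocks at distance 2. This is impossible.
\item $u$ is $x'$ with one cut added. That cut is not $V$, which crosses $S'$. This contradicts (B3).
\item $u=w_0+S'$. Both $x'$ and $y'$ rank $V$ strictly above $A\setminus S$, but $u$ has no cut that contains $V$ and is contained in $S$. This contradicts Claim \ref{c:wp}.
\end{itemize}
So $(w_0,S',V)$ is a conflict. Steps 3 and 4 together show that there are no conflicts.
\end{proof}

\begin{lemma}\label{l:one}
If $z\in O_2(x)$, then $|x\setminus z|\leq 1$.
\end{lemma}

\begin{proof}
We begin with two lower bounds on the size of options. Suppose that every cut of a chain $y$ crosses some cut of a chain $v$, and that $g(v,y)$ has at least $k$ cuts. By Lemma \ref{l:cross}, $g(v,y)$ is disjoint from $y$. Hence every $u\in O_2(v)$ satisfies $|y|+|u|\geq d(y,u)\geq|y|+k$, that is, $|u|\geq k$. This has two consequences.

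\begin{enumerate}
\item[(a)] If $v$ has two classes that are not singletons, every member of $O_2(v)$ has at least $|v|$ cuts. To see this, take $a$ from the higher of the two classes and $b$ from the lower. Form $y$ by moving $b$ into the top class and $a$ into the bottom class. Every cut of $y$ crosses a cut of $v$ that separates $a$ from $b$. The other alternatives still occupy $|v|+1$ classes, in the same order in $v$ and in $y$. So the weak Pareto principle gives $|g(v,y)|\geq|v|$.
\item[(b)] If $v$ is linear, every member of $O_2(v)$ has at least $m-2$ cuts. Here form the linear order $y$ by moving the top alternative $a$ to the bottom. Every cut of $y$ crosses $\{a\}$, and the other $m-1$ alternatives keep their order.
\end{enumerate}

Now suppose that $S\subsetneq S'$ both lie in $x\setminus z$. By Lemma \ref{l:cross}, each of them splits a class of $z$.

Suppose first that they split the same class $C$. Choose $c\in S'\setminus S$ and $b\in C\setminus S'$. Let $T$ consist of $c$ and the alternatives that $z$ ranks above $C$. Then $T$ crosses $S$. The outcome $g(x,z+T)$ is within distance 1 of $z+T$, because $z\in O_2(x)$, and it omits $T$ by Lemma \ref{l:cross}. So it equals $z$. But $z$ ties $c$ and $b$, whereas both $x$ and $z+T$ rank $c$ strictly above $b$. This is a contradiction.

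So $S$ and $S'$ split different classes $C$ and $C'$. By (B2) and (B1), $z$ blocks $z+S$. The outcome $g(z+S,z)$ is within distance 1 of both reports and is not $z+S$, so it is $z$. By (a), $C'$ is the only class of $z+S$ that is not a singleton. Likewise, $C$ is the only such class of $z+S'$. Hence $\ell=z+S+S'$ is a linear order.

Since $z$ blocks $\ell$, the outcome $g(\ell,z)$ is at distance 2 from $\ell$. By Lemma \ref{l:cross} it is a subchain of $\ell$, so it has $m-3$ cuts. This contradicts (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
By Lemma \ref{l:two}, a leading side is $1$-strong. One side of every split leads, and $m>5$. So Claim \ref{c:three}, with $t=1$ and $\eps=0$, gives a leading singleton $\{i\}$. Take it as side 1. Then $f(x_N)\in O_2(x_i)$ for every profile, and Lemmas \ref{l:cross}, \ref{l:one} and \ref{l:two} give $(i)$, $(ii)$ and $(iii)$.
\end{proof}

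\section{Appendix B}

We prove Theorem \ref{t:approx}. Fix a split, and put $k_0=13\eps+16$. Note that $k_0\leq m-2$.

Consider a duel $(x,y)$ of length $k$, with $w$, $r$, $r'$, $a$ and $b$ as in Definition 3. Put $z=g(x,y)$. For a chain $u\supseteq w$ write $\|u\|=|u\setminus w|$, and define
\[
s(x)=\min\{\|u\|:u\in O_2(x),\ u\supseteq w\},\qquad
s(y)=\min\{\|u\|:u\in O_1(y),\ u\supseteq w\}.
\]
We have $z\supseteq w$, and $\|z\|\geq k-2$ by Claim \ref{c:duel}.

The first lemma says that if side 2 can deprive side 1 of many cuts of $r$, then it can also obtain an outcome that is much shorter than $x$ or $z$. It does so by reporting a few cuts of $z$ that cross almost all the lost ones.

\begin{lemma}\label{l:loss}
The number $\lambda=|r\setminus z|$ satisfies
\[
\lambda\leq\bigl(k-s(x)\bigr)+2\bigl(\|z\|-s(x)\bigr)+3\eps+6 .
\]
\end{lemma}

\begin{proof}
Write $s=s(x)$ and $e=\lfloor(\|z\|-s+\eps)/2\rfloor\geq 0$. Call an index $j$ \emph{lost} if $S_j\notin z$, and \emph{inner} if $1<j<k$. Divide the lost indices into two sets $\Lambda^-$ and $\Lambda^+$. An inner lost index $j$ goes to $\Lambda^-$ if its forced cut $Z_j$ omits $a$, and to $\Lambda^+$ otherwise. If lost, the index $1$ goes to $\Lambda^-$ and the index $k$ to $\Lambda^+$.

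For inner $j\in\Lambda^-$, the cut $Z_j$ crosses every $S_i$ with $i<j$. For inner $j\in\Lambda^+$ we have $b\in Z_j$, because $Z_j\neq S_j$. So in that case $Z_j$ crosses every $S_i$ with $i>j$.

Let $H^-$ consist of the $e+1$ largest inner indices in $\Lambda^-$, or of all of them if there are fewer. Define $H^+$ in the same way from the smallest inner indices in $\Lambda^+$. Put
\[
h=(x\cap z)\cup\{Z_j:j\in H^-\cup H^+\}\subseteq z,\qquad u=g(x,h).
\]
Then $u\supseteq w$, and so $\|u\|\geq s$. Since $z\in O_2(x)$,
\[
|u|-|h|+2|h\setminus u|=d(h,u)\leq d(h,z)+\eps=|z|-|h|+\eps .
\]
Hence $|h\setminus u|\leq e$. Let $e^\pm$ be the number of $j\in H^\pm$ with $Z_j\notin u$, so that $e^-+e^+\leq e$.

At most $e^-+1$ indices $i\in\Lambda^-$ have $S_i\in u$. Indeed, suppose that $Z_j\in u$ for some $j\in H^-$, and take the largest such $j$. Then $S_i\notin u$ for $i<j$, and at most $e^-+1$ indices in $\Lambda^-$ are at least $j$. If there is no such $j$, then $|H^-|=e^-\leq e$. In that case $H^-$ contains all inner indices of $\Lambda^-$, and $|\Lambda^-|\leq e^-+1$.

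The same argument applies to $\Lambda^+$. Therefore $|u\cap r|\leq(k-\lambda)+e+2$, and
\[
d(x,u)=k+\|u\|-2|u\cap r|\geq s-k+2\lambda-2e-4 .
\]
On the other hand $h\in O_1(h)$, so $d(x,u)\leq d(x,h)+\eps\leq\lambda+2e+2+\eps$. Comparing the two bounds gives $\lambda\leq k-s+4e+\eps+6$, which implies the lemma.
\end{proof}

Call a duel \emph{long} if $k\geq k_0$. Say that side 1 \emph{wins} it if $z\cap r'=\varnothing$, and that side 2 wins it if $z\cap r=\varnothing$. At least one side wins.

\begin{lemma}\label{l:win}
Consider a long duel.
\begin{enumerate}
\item[$(i)$] If side 1 wins, then $d(x,z)\leq 12\eps+14$ and $s(x)\geq k-\eps-2$.
\item[$(ii)$] If side 2 wins, then $s(x)<k-2\eps-2$.
\end{enumerate}
The same statements hold with the two sides, and $x$ and $y$, interchanged. In particular, exactly one side wins, and the winner depends only on $x$ and $r$.
\end{lemma}

\begin{proof}
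$(i)$ Here $d(y,z)=k+\|z\|$, while $O_2(x)$ has an element within distance $k+s(x)$ of $y$. So $\|z\|-s(x)\leq\eps$, and $s(x)\geq k-\eps-2$. Put $\delta=k-\|z\|\leq 2$. Lemma \ref{l:loss} gives
\[
\lambda\leq\delta+3\bigl(\|z\|-s(x)\bigr)+3\eps+6\leq\delta+6\eps+6 .
\]
Hence $d(x,z)=2\lambda-\delta\leq 12\eps+14$.

$(ii)$ Here $\lambda=k$, and $k+\|z\|=d(x,z)\leq d(x,y)+\eps=2k+\eps$. Lemma \ref{l:loss} gives $k\leq 3(k-s(x))+5\eps+6$. As $k\geq k_0$, we get $k-s(x)\geq(8\eps+10)/3>2\eps+2$.

The two bounds on $s(x)$ are incompatible, and $s(x)$ is determined by $x$ and $r$. This proves the last assertion.
\end{proof}

\begin{lemma}\label{l:same}
The same side wins all long duels.
\end{lemma}

\begin{proof}
Let $(x,y)$ and $(x',y')$ be long duels with $d(x,x')=d(y,y')=1$. Suppose that side 1 wins the first and side 2 wins the second. By Lemma \ref{l:win}, $O_1(y)$ has an element within distance $12\eps+15$ of $x'$, and $O_2(x')$ has an element within distance $12\eps+15$ of $y$. So $g(x',y)$ is within distance $13\eps+15$ of both $x'$ and $y$. This is impossible, because $d(x',y)\geq 2k_0-1=26\eps+31$. Two such neighbouring duels thus have the same winner.

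Deleting a cut from the base of a duel gives a neighbouring duel with the same $a$ and $b$. So it suffices to compare duels with empty base. By Lemma \ref{l:win}, the winner of such a duel depends only on $x$. If $|x|>k_0$, deleting a cut from $x$ and the corresponding cut from $y$ gives a neighbouring long duel. The winner is therefore constant on each connected component of the set of chains with at least $k_0$ cuts.

That set is connected in the covering graph. Every chain extends to a linear order, and two linear orders that differ by an adjacent transposition share $m-2\geq k_0$ cuts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:approx}]
Suppose that side 1 wins all long duels. Let $x\in X$ and $z\in O_2(x)$ be arbitrary. We prove the two conclusions for $x$ and $z$.

$(i)$ Suppose that $z$ has a run $r'$ of $k_0$ cuts that is disjoint from $x$, and put $w=z\setminus r'$. There is a duel with base $w$ in which side 2 reports $z$, and side 1 wins it. By the symmetric form of Lemma \ref{l:win}$(ii)$, some $u\in O_1(z)$ contains $w$ and has $|u\setminus w|<k_0-2\eps$. Then
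\[
d(x,u)\leq d(x,w)+|u\setminus w|=d(x,z)-k_0+|u\setminus w|<d(x,z)-2\eps .
\]
Since $z\in O_2(x)$, the outcome $g(x,z)$ is within distance $\eps$ of $z$. Hence $d(x,g(x,z))>d(x,u)+\eps$, contrary to \eqref{eq:opt}.

$(ii)$ Let $r=\{S_1\subset\dots\subset S_k\}$ be a run of $x$ that is disjoint from $z$, with $k\geq 2$. Let $w$ consist of the cuts of $z$ that are contained in $S_1$ or contain $S_k$. Then $z\setminus w$ is a run of $z$ disjoint from $x$, so $|z\setminus w|\leq k_0-1$ by $(i)$.

The set $w\cup r$ is a chain that has $r$ as a run. Let $y=w\cup r'$ be its opponent in a duel on $r$, and put $u=g(x,y)$. Since $z\in O_2(x)$,
\[
d(y,u)\leq d(y,z)+\eps\leq k+k_0-1+\eps .
\]
Let $t=|u\cap r'|$. All cuts of $u$ from the first to the last member of $u\cap r'$ contain $b$ and omit $a$. They cross $S_1$, so they are not in $x$. Thus $t\leq k_0-1$ by $(i)$.

Since $r\subseteq x$ and $r'\subseteq y$, Claim \ref{c:duel} gives $k-2$ forced cuts of $u$ outside $w$. At most $t$ of them are in $y$. So $d(y,u)\geq(k-t)+(k-2-t)$. Combining the bounds gives
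\[
k\leq 3k_0-1+\eps=40\eps+47 .
\]

Finally, by $(i)$ the side that wins all long duels of a split is $(k_0-1)$-strong. We have $m>(k_0-1)+2\eps+4$, so Lemma \ref{l:same} and Claim \ref{c:three} give a singleton $\{i\}$ that wins all long duels against its complement. Taking it as side 1, we have $f(x_N)\in O_2(x_i)$ at every profile. This proves the theorem.
\end{proof}

\section{Appendix C}

\textbf{Related literature}\smallskip

The closest work is Savaglio and Vannucci (2022), from which we take the model. Its characterization builds on the order-theoretic approach of Monjardet (1990), and it is related to the theory of voting by issues of Nehring and Puppe (2007, 2010). Vannucci (2022) points out that the resulting rules can produce stalemates, and relates them to agenda manipulation. In all of this work the rules decide each binary issue separately, either by assumption or because the preference domain is rich. Proposition 1 is an elementary argument in that tradition, and we include it as a benchmark. Theorems \ref{t:exact} and \ref{t:approx} assume no independence condition, and Example 1 shows that none of this kind can be derived.

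A second line of research uses the Kemeny distance on linear orders. It starts with Bossert and Storcken (1992) and includes Athanasoglou (2016). Athanasoglou, Bonkoungou and Ehlers (2025) construct nondictatorial, unanimous and Kemeny-strategy-proof rules, which they call semi-dictator rules. Lederer (2026), extending joint work with Eberl, gives a computer-aided proof that anonymity, the weak Pareto principle and Kemeny-strategy-proofness are incompatible when $m\geq 5$ and $n$ is even, or $m=4$ and $n$ is a multiple of four. He also bounds the multiplicative gains from manipulation for particular families of rules. Bossert and Sprumont (2014) obtain positive results for a weaker, betweenness-based notion of strategy-proofness, and Anno (2026) studies a strong version of that notion.

These results concern other preferences on preferences, and they do not carry over to the median metric. To our knowledge, the weak Pareto principle has not previously been studied under strategy-proofness for that metric alone. Compared with Lederer's theorem, our results need more alternatives. On the other hand, they cover every number $n\geq 3$ of agents, describe nonanonymous rules, and give a lower bound on the gain of every anonymous, idempotent and weakly Paretian rule.

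Strategy-proofness for distance preferences on graphs has been studied by Schummer and Vohra (2002) for continuous networks, and by Dokow, Feldman, Meir and Nehama (2012) for discrete lines and cycles. The latter show that discreteness admits rules with no continuous counterpart, and that on long cycles onto rules are nevertheless nearly dictatorial. Our conclusion has a similar form, but its source is different. The graph of total preorders is median and supports anonymous, idempotent, strategy-proof rules. The obstruction comes from the Pareto principle on the underlying alternatives.

Several tools in the proofs are standard. Option sets go back to Barber\`a and Peleg (1990). The reduction to two sides by cloning is used by Sen (2001), among others. The passage to a single agent follows the ultrafilter argument of Kirman and Sondermann (1972). Example 4 rests on the lattice of Guilbaud and Rosenstiehl (1963), and it resembles the status-quo rules of Bossert and Sprumont (2014) in its use of a reference order.

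\end{document}
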